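\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\title[Acceleration by inertial and correction terms]{How Much Can Inertial and Correction Terms Accelerate the Subgradient Extragradient Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Equilibrium problem; pseudomonotone bifunction; self-adaptive stepsize; inertial terms; correction terms; exact convergence rate}

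\begin{document}
\begin{abstract}
We study the self-adaptive subgradient extragradient method for equilibrium problems with any number of inertial and correction terms. We give a necessary and sufficient condition on the coefficients for weak convergence on all pseudomonotone problems, and we find the exact worst-case linear rate on strongly pseudomonotone problems. The unique best choice is a single correction term with a negative coefficient. Every choice admitted in the recent work of Nwakpa et al.\ is slower, in the worst case, than using no extra terms. For nearly potential problems, however, two inertial terms and one correction term give an unbounded speed-up of optimal order, while one inertial term and two correction terms give at most a factor of two.
\end{abstract}
\maketitle

\section{Introduction}
Let $\HH$ be a real Hilbert space, let $\CC\subset\HH$ be nonempty, closed and convex, and let $f:\HH\times\HH\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem
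\begin{equation}\label{EP}
\text{find } p\in\CC \text{ such that } f(p,x)\ge0\quad\forall x\in\CC,
\end{equation}
whose solution set is written $EP(f,\CC)$. It covers variational inequalities, convex minimization and Nash equilibria. For pseudomonotone $f$ it can be solved by the extragradient method of Quoc et al.\ \cite{QMN}, or by the subgradient extragradient method \cite{DIS}, in which the second subproblem is posed on a half-space. We write one step of the latter as $w_n\mapsto y_{n+1}$. The \emph{plain} method takes $w_n=y_n$.

Kim \cite{Kim} and Maing\'e \cite{Mainge} accelerated the proximal point method by adding an inertial term and a correction term to $w_n$. With this motivation, Nwakpa et al.\ \cite{N} combined the subgradient extragradient step, a self-adaptive stepsize with parameter $\mu\in(0,1)$, and the rule
\begin{equation}\label{tied}
w_n=y_n+\alpha(y_n-y_{n-1})+\delta(1+\alpha)(w_{n-1}-y_n)-\alpha\delta(w_{n-2}-y_{n-1}).
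\end{equation}
They proved weak convergence under conditions that include $0\le\alpha\le\frac12$ and $\frac{2\alpha}{1+\alpha}<\delta<1$, and a linear rate for $\alpha=0$. From their experiments they concluded that several correction terms make the method much faster.

This raises the question of how much speed such terms can provide, and which terms provide it. We allow any number of them:
\begin{equation}\label{gen}
w_n=y_n+\sum_{j=1}^k\alpha_j(y_{n+1-j}-y_{n-j})+\sum_{j=1}^k\delta_j(w_{n-j}-y_{n+1-j}),
\end{equation}
with real coefficients. Put
\[
\nu=\sqrt{\frac{\mu}{2-\mu}},\qquad A=\frac{1-\sum_j\delta_j}{1-\sum_j\alpha_j}.
\]
We call $A$ the \emph{gain}: a slow mode that the plain method contracts by $1-s$ is contracted by $1-As+O(s^2)$. Let $\lambda$ be the limiting stepsize and $\beta$ the modulus of strong pseudomonotonicity. Our results are as follows.
\begin{itemize}
\item We characterize the coefficients that give weak convergence on all pseudomonotone problems, boundary cases included (Theorem \ref{main}). All of them have $A<2/(1+\nu)$.
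\item We find the exact worst-case linear rate for every choice of coefficients (Theorem \ref{rate}). The best value is
\[
q_*=\frac{1-\nu^2+2\nu\lambda\beta}{1-\nu^2+2\lambda\beta},
\]
and only a single negative correction term attains it. The parameters of \cite{N} all give a linear rate, but a worse one than the plain method (Corollary \ref{slow}).
\item If $f$ is potential up to an $M$-Lipschitz operator, two inertial terms and one correction term give the rate $1-c\beta\sqrt{\lambda/(M+\beta)}$ in place of $1-c\lambda\beta$ (Theorem \ref{acc}). This order is optimal for $M\ge8\beta$, whereas one inertial term and two correction terms have gain at most $2$ (Theorem \ref{low}).
\end{itemize}

The extragradient map of \eqref{EP} is known to be quasi-nonexpansive; see \cite[Theorem 5]{ML}. Our Lemma \ref{step} sharpens this in the spirit of the relative-error analysis of Solodov and Svaiter \cite{SS}. Bo\c t et al.\ \cite{BSV} proved that a strict inequality of the form \eqref{region} below is sufficient for the relaxed inertial forward-backward-forward method. We use Dahlquist's theory of multistep methods \cite{Dahl}, and the small-gain and gain-margin arguments of control theory \cite{LRP,Tan}. For sector-bounded gradients, Lessard and Seiler \cite{LS} showed that memory does not improve on gradient descent. The new work in the first two results is to identify the sector of the self-adaptive step, to realize it by pseudomonotone problems, and to settle the boundary.

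The closest work to the third result is that of Azizian et al.\ \cite{Az} and Kim et al.\ \cite{KGKP}, who accelerate linear problems, or nonlinear ones locally, according to the shape of the spectrum. Chen et al.\ \cite{CLO} obtain better bounds for monotone problems when the gradient part and the remainder can be evaluated separately. Theorem \ref{acc} is global, needs only pseudomonotonicity, and never splits $f$. Its proof uses a multiplier of Zames--Falb type \cite{ZF}.

Section \ref{pre} collects the tools. Section \ref{res} treats weak convergence and Section \ref{rates} treats rates. Section \ref{num} evaluates the results in concrete cases.

\section{Preliminaries}\label{pre}
We regard $\mathbb C$ as a real Hilbert space with $\ip xy=\re(x\bar y)$.

\begin{definition}
Let $\beta\ge0$. The bifunction $f$ is \emph{$\beta$-strongly pseudomonotone} on $\CC$ if $f(x,y)\ge0$ implies $f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in\CC$. For $\beta=0$ it is called \emph{pseudomonotone}. It satisfies the \emph{Lipschitz-type condition} with constant $\kappa>0$ if
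\[
f(x,z)\le f(x,y)+f(y,z)+\kappa\|x-y\|^2+\kappa\|y-z\|^2\quad\forall x,y,z\in\HH.
\]
\end{definition}

\begin{lemma}[\cite{Opial}]\label{opial}
Let $\emptyset\neq S\subset\HH$. If $\lim\|x_n-p\|$ exists for every $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.
\end{lemma}

A polynomial $P(\xi)=\sum_jP_j\xi^j$ acts on sequences by $(Pu)_n=\sum_jP_ju_{n-j}$. In particular, it multiplies the sequence $\{\xi^{-n}\}$ by $P(\xi)$.

\begin{lemma}[{\cite{Dahl}; see also \cite[Section V.6]{HW}}]\label{dahl}
Let $P,N$ be coprime real polynomials with $m=\max\{\deg P,\deg N\}\ge1$ and $\re(N/P)>0$ for $|\xi|<1$. Then there are a symmetric positive definite matrix $(h_{ij})_{i,j=0}^{m-1}$ and a real polynomial $\Gamma$ such that, for every sequence $u$ in a real Hilbert space,
\[
\ip{(Pu)_n}{(Nu)_n}=V_n-V_{n-1}+\|(\Gamma u)_n\|^2,\qquad V_n=\sum_{i,j}h_{ij}\ip{u_{n-i}}{u_{n-j}}.
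\]
\end{lemma}
Taking $u_n=\xi^{-n}$ shows that $|\Gamma|^2=\re(P\bar N)$ on the unit circle.

\begin{lemma}\label{seq}
Let $u$ be bounded and $\Gamma u\to0$ for a polynomial $\Gamma\ne0$. Then $\Gamma_0u\to0$, where $\Gamma_0=\prod(\xi-\omega)$ over the distinct zeros $\omega$ of $\Gamma$ with $|\omega|=1$.
\end{lemma}
\begin{proof}
We complexify $\HH$ and remove factors one at a time. Let $v$ be bounded. If $(\xi-\omega)v\to0$ with $|\omega|\ne1$, then $\limsup\|v_n\|=|\omega|\limsup\|v_n\|$, so $v\to0$. If $(\xi-\omega)^2v\to0$ with $|\omega|=1$, we replace $v_n$ by $\omega^nv_n$ to reduce to $\omega=1$. Then $v_{n+J}-v_n=J(v_n-v_{n-1})+o(1)$ for every $J$, so $v_n-v_{n-1}\to0$.
\end{proof}

\begin{lemma}\label{plane}
Let $\phi:[0,\infty)\to(0,\infty)$, let $\vartheta:[0,\infty)\to[0,\pi/2]$ be nonincreasing, and put $F(x)=\phi(|x|)e^{i\vartheta(|x|)}x$. Then $f(x,y)=\ip{F(x)}{y-x}$ is pseudomonotone on $\mathbb C$.
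\end{lemma}
\begin{proof}
Put $a=\ip x{y-x}$, $a'=\ip y{y-x}$, $t=\ip{ix}y$, $\theta=\vartheta(|x|)$ and $\theta'=\vartheta(|y|)$. Then $a\le a'$ and $a+a'=|y|^2-|x|^2$. We must show that $L:=a\cos\theta+t\sin\theta\ge0$ implies $L':=a'\cos\theta'+t\sin\theta'\ge0$. If $|y|\ge|x|$, then $a'\ge0$ and $\theta'\le\theta$. So $L'\ge0$ when $t\ge0$, and $L'\ge L$ when $t<0$. If $|y|<|x|$, then $a<0$, so $L\ge0$ forces $t\ge0$. As $\theta'\ge\theta$, we again have $L'\ge L$.
\end{proof}

\section{Main Results}\label{res}
We use the hypotheses of \cite{N}, with $f$ defined on $\HH\times\HH$ because the method evaluates it outside $\CC$.

\begin{assup}\label{B}\
\begin{itemize}
\item[(B1)] $f(x,x)=0$ on $\HH$, and $f$ is pseudomonotone on $\CC$;
\item[(B2)] $f$ satisfies the Lipschitz-type condition for some $\kappa$;
\item[(B3)] $f(x,\cdot)$ is convex and continuous for every $x\in\HH$;
\item[(B4)] $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\CC$ for every $y\in\CC$;
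\item[(B5)] $EP(f,\CC)\ne\emptyset$.
\end{itemize}
\end{assup}

\begin{algo}\label{ALG}\

\noindent\textbf{STEP 0:} Fix $\mu\in(0,1)$. Choose $\lambda_0>0$ and $y_0,\dots,y_{-k},w_{-1},\dots,w_{-k}\in\HH$. Set $n=0$.

\noindent\textbf{STEP 1:} Compute $w_n$ by \eqref{gen}, and $z_n=\arg\min_{z\in\CC}\{\lambda_nf(w_n,z)+\frac12\|z-w_n\|^2\}$.

\noindent\textbf{STEP 2:} Take a subgradient $v_n$ of $f(w_n,\cdot)$ at $z_n$ such that
\[
\CC\subset T_n:=\{x\in\HH:\ip{w_n-\lambda_nv_n-z_n}{x-z_n}\le0\},
\]
and compute $y_{n+1}=\arg\min_{z\in T_n}\{\lambda_nf(z_n,z)+\frac12\|z-w_n\|^2\}$.

\noindent\textbf{STEP 3:} Let $\Delta_n=f(w_n,y_{n+1})-f(w_n,z_n)-f(z_n,y_{n+1})$. If $\Delta_n\le0$, put $\lambda_{n+1}=\lambda_n$. Otherwise put
\[
\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|w_n-z_n\|^2+\|y_{n+1}-z_n\|^2)}{2\Delta_n}\Big\}.
\]
Increase $n$ by one and return to Step 1.
\end{algo}

The subgradient $v_n$ exists by the optimality condition for $z_n$. By (B2), $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_0,\mu/(2\kappa)\}$. We write
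\[
r_n=w_n-y_{n+1},\quad e_n=w_n-z_n,\quad d_n=y_{n+1}-z_n,\quad \sigma=1+\nu,\quad \chi=\frac{1-\nu^2}{2\nu}.
\]

\begin{remark}
For $n\ge1$, rule \eqref{gen} reads $Pw+Qr=0$, where
\[
P(\xi)=(1-\xi)\Big(1-\sum_j\alpha_j\xi^j\Big),\qquad Q(\xi)=1-P(\xi)-\sum_j\delta_j\xi^j.
\]
As is usual for multistep methods, we assume throughout that $P$ and $Q$ are coprime, and we call the pair a \emph{scheme}. Choose polynomials with $B_1P+B_2Q=1$ and put $u=B_2w-B_1r$. Then, for large $n$,
\begin{equation}\label{u}
w=Qu,\qquad r=-Pu.
\end{equation}
For a given $\mu$, a scheme is \emph{convergent} if $\{w_n\}$ and $\{y_n\}$ converge weakly to a solution in every run of Algorithm \ref{ALG} on every problem satisfying Assumptions \ref{B}.
\end{remark}

\begin{assup}\label{C} With $\Psi=1/\sigma+Q/P$:
\begin{itemize}
\item[(C1)] $1-\sum_j\alpha_j\xi^j\ne0$ for $|\xi|\le1$;
\item[(C2)] $\sum_j\delta_j<1$;
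\item[(C3)] if $|\xi|=1$ and $\xi\ne1$, then $\re\Psi(\xi)>0$ or $\Psi(\xi)=0$.
\end{itemize}
\end{assup}

Put $\mu_n=\mu\lambda_n/\lambda_{n+1}\ge\mu$. For large $n$ we have $\mu_n<1$, and we define $\nu_n,\sigma_n,\chi_n$ from $\mu_n$ as $\nu,\sigma,\chi$ are defined from $\mu$. Since $\sum(\lambda_n-\lambda_{n+1})<\infty$, we have $\sum(\nu_n-\nu)<\infty$.

\begin{lemma}\label{step}
Let Assumptions \ref{B} hold, let $f$ be $\beta$-strongly pseudomonotone with $\beta\ge0$, and let $p\in EP(f,\CC)$. Put $\epsilon_n=\ip{r_n}{d_n}-\lambda_nf(z_n,y_{n+1})$ and $g_n=e_n-r_n/\sigma_n$. Whenever $\mu_n<1$, we have $\epsilon_n\ge0$ and
\begin{gather}
\lambda_nf(z_n,x)\ge\ip{r_n}{x-z_n}-\epsilon_n\quad\forall x\in\CC,\label{s1}\\
\|d_n\|^2+(1+\nu_n^2)\epsilon_n\le\nu_n^2\|e_n\|^2,\label{s2}\\
\ip{r_n}{w_n-p-r_n/\sigma_n}\ge\lambda_n\beta\|z_n-p\|^2+\chi_n\|g_n\|^2+\frac{(1-\nu_n)^2}{2\nu_n}\epsilon_n.\label{s3}
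\end{gather}
If $\{w_n\}$ is bounded and $r_n\to0$, all weak cluster points of $\{w_n\}$ solve \eqref{EP}.
\end{lemma}
\begin{proof}
The optimality of $y_{n+1}$ gives $\lambda_n(f(z_n,x)-f(z_n,y_{n+1}))\ge\ip{r_n}{x-y_{n+1}}$ on $T_n$. This is \eqref{s1}, and $x=z_n$ gives $\epsilon_n\ge0$. Since $y_{n+1}\in T_n$,
\[
\lambda_n(f(w_n,y_{n+1})-f(w_n,z_n))\ge\lambda_n\ip{v_n}{d_n}\ge\ip{e_n}{d_n}.
\]
With $d_n=e_n-r_n$ and Step 3, this yields
\[
\|d_n\|^2+\epsilon_n\le\lambda_n\Delta_n\le\tfrac12\mu_n(\|e_n\|^2+\|d_n\|^2).
\]
As $\mu_n/2=\nu_n^2/(1+\nu_n^2)$, we obtain \eqref{s2}. Expanding the squares gives
\begin{equation}\label{id}
\nu_n^2\|e_n\|^2-\|d_n\|^2=2\nu_n\big(\ip{r_n}{g_n}-\chi_n\|g_n\|^2\big).
\end{equation}
Hence $\ip{r_n}{g_n}\ge\chi_n\|g_n\|^2+\frac{1+\nu_n^2}{2\nu_n}\epsilon_n$. Also, \eqref{s1} at $x=p$ gives $\ip{r_n}{z_n-p}\ge\lambda_n\beta\|z_n-p\|^2-\epsilon_n$. The sum of these two inequalities is \eqref{s3}. Finally, if $r_n\to0$, then \eqref{s2} gives $e_n\to0$ and $\epsilon_n\to0$. The last claim then follows from \eqref{s1} and (B4).
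\end{proof}

For $b>0$, define $s_b$ by
\[
\frac1{s_b}=\frac1b+\frac1\chi+\frac1\sigma=\frac1b+\frac1{1-\nu}.
\]
Let $\Omega_b\subset\mathbb C$ be the closed disc with diameter $[s_b,\sigma]$, centre $c_b$ and radius $R_b$. For vectors $w,r$ and $X=w-r/\sigma$,
\begin{equation}\label{disc}
\ip rX\ge\frac{b\chi}{b+\chi}\|X\|^2\iff\ip{r-s_bw}{\sigma w-r}\ge0\iff\|r-c_bw\|\le R_b\|w\|,
\end{equation}
and the same holds with strict inequalities.

We say that a problem on $\mathbb C$ or $\mathbb C^2$ with solution $0$ has \emph{multiplier} $s$ if, whenever $\lambda_n=1$ and $w_n$ lies on a certain complex line through $0$, we get $r_n=sw_n$ and $\lambda_{n+1}=1$. Every zero $\xi$ of $P+sQ$ then gives a run $w_n=\xi^{-n}w_0\neq0$. For small $s$ one zero is $1+As+O(s^2)$, which explains the term gain. The normalization $\lambda_0=1$ loses nothing, because $f$ can be rescaled.

\begin{lemma}\label{mult}
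The following problems satisfy Assumptions \ref{B}.
\begin{itemize}
\item[(i)] Let $c\ge0$, $\re\gamma\ge0$ and $|\gamma|\le\nu$. On $\CC=\mathbb C$, the bifunction
\[
f(x,y)=\tfrac c2(|y|^2-|x|^2)+\ip{\gamma x}{y-x}
\]
is $(\re\gamma)$-strongly pseudomonotone and has multiplier $\frac{c+\gamma}{1+c}\big(1-\frac\gamma{1+c}\big)$.
\item[(ii)] Every interior point of $\Omega_b$ is the multiplier of a $b$-strongly pseudomonotone linear variational inequality in $\mathbb C^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $f(x,y)+f(y,x)=-\re\gamma\,|x-y|^2$. With $t=1/(1+c)$ we find $e_n=t(c+\gamma)w_n$, $d_n=t\gamma e_n$ and $\Delta_n=t|\gamma|^2|e_n|^2$. The stepsize is kept because $|\gamma|^2(t-\frac\mu2t^2)\le\nu^2(1-\frac\mu2)=\frac\mu2$.

(ii) Let $s$ be the point. Put $X=1-s/\sigma\ne0$, $Z=\frac\chi{b+\chi}X$ and $g=X-Z$. By \eqref{disc}, $\ip sZ>b|Z|^2$ and $\ip sg>\chi|g|^2$. By \eqref{id}, the second inequality says that $|1-Z-s|<\nu|1-Z|$. For $\theta>0$, define a complex linear map $F$ on $\mathbb C^2$ by
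\[
F(1,\theta)=(1-Z,\theta),\qquad F(Z,0)=s(1,\theta).
\]
Let $\CC=\mathbb C\times\{0\}$ and $f(x,y)=\ip{Fx}{y-x}$. Then $F$ is $b$-strongly monotone on $\CC$. For $w_n=t(1,\theta)$ we get $z_n=w_n-Fw_n=t(Z,0)$, $T_n=\HH$, $r_n=Fz_n=sw_n$ and $\Delta_n=\|d_n\|^2$. For small $\theta$ we have $\|d_n\|\le\nu\|e_n\|$, so the stepsize is kept.
\end{proof}

\begin{theorem}\label{main}
A scheme is convergent if and only if it satisfies Assumptions \ref{C}. In that case $0<A<2/(1+\nu)$.
\end{theorem}
\begin{proof}
\textbf{Necessity.} If (C1) fails, take $f\equiv0$ on $\mathbb C$. Then $r=0$, and $Pw=0$ has a nonconvergent solution, namely $\xi^{-n}$ with $|\xi|\le1$, $\xi\neq1$, or $w_n=n$. If (C2) fails, then $Q(1)<0$ by coprimality. So $P+\frac12Q$ has a zero in $(0,1)$, and Lemma \ref{mult}(i) with $c=1$, $\gamma=0$ gives an unbounded run.

Suppose that (C1) holds and (C3) fails at $\xi$. Then $\omega=-1/\Psi(\xi)$ is nonzero and $\re\omega\ge0$. Replacing $\xi$ by $\bar\xi$ if needed, we have $0\le\arg\frac\omega{\sigma+\omega}\le\arg\omega\le\frac\pi2$. Also $R:=|1+\omega/\sigma|>1$. In Lemma \ref{plane}, choose $\phi,\vartheta$ continuous and affine on $[1,R]$, with
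\[
F(x)=\omega x\ \text{ for }|x|\le1,\qquad F(x)=\frac{\omega}{\sigma+\omega}\,x\ \text{ for }|x|\ge R.
\]
This $F$ is Lipschitz, so Assumptions \ref{B} hold with $\CC=\mathbb C$. If $\lambda_n=1$ and $w_n=(1+\omega/\sigma)\xi^{-n}$, then $z_n=\xi^{-n}$, $r_n=\omega\xi^{-n}$, $d_n=-\nu e_n$ and $\Delta_n=|d_n|^2$. Hence $\lambda_{n+1}=1$. These sequences satisfy $Pw+Qr=0$ because $1+\omega\Psi(\xi)=0$. They form a run that does not converge.

\textbf{Sufficiency.} Below, $K$ denotes positive constants that may change from line to line.

\emph{Step 1: the gain.} By (C1) and (C2), $A>0$ and $\Psi-\frac A2\frac{1+\xi}{1-\xi}$ is holomorphic near the closed unit disc. By (C3), its real part on the circle is nonnegative and not identically zero, so it is positive inside. Hence $\re\Psi>0$ for $|\xi|<1$, and $\xi=0$ gives $A<2/\sigma$.

\emph{Step 2: an energy inequality.} Fix $p\in EP(f,\CC)$. Apply Lemma \ref{dahl} to $P$, $N=Q+P/\sigma$ and the sequence $u-p/Q(1)$, noting that $\Gamma(1)=0$. By \eqref{u} and \eqref{s3}, for large $n$,
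\[
V_n+\|(\Gamma u)_n\|^2+K^{-1}(\|g_n\|^2+\epsilon_n)\le V_{n-1}+(\sigma^{-1}-\sigma_n^{-1})\|r_n\|^2.
\]
By \eqref{s3} and $Q(0)=0$, we have $\|r_n\|^2\le4\|w_n-p\|^2\le KV_{n-1}$. The factors $\sigma^{-1}-\sigma_n^{-1}$ are summable. Therefore $V_n$ converges, $u$ is bounded, and $\Gamma u$, $g_n$ and $\epsilon_n$ tend to $0$.

By (C1) and (C3), every zero of $\Gamma$ on the unit circle is a zero of $(1-\xi)N$. So Lemma \ref{seq} gives $(1-\xi)Nu\to0$. Since $(Nu)_n=w_n-r_n/\sigma=z_n+o(1)$, we obtain
\begin{equation}\label{lim}
z_n-z_{n-1}\to0,\qquad d_n+\frac\nu\sigma r_n\to0.
\end{equation}
Moreover, $r=-Pu$ has bounded partial sums because $P(1)=0$.

\emph{Step 3: $r_n\to0$.} The energy inequality does not exclude oscillations of $r_n$ at the zeros of $\Psi$, so we return to $f$. Fix $J$ and let $I=\{n,\dots,n+J-1\}$. Here $o(1)$ refers to $n\to\infty$, and $K$ does not depend on $J$.

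For distinct $i,j\in I$, (B1) gives $f(z_i,z_j)\le0$ or $f(z_j,z_i)\le0$. Orienting each pair accordingly gives a tournament. A vertex $i$ of largest out-degree reaches every other vertex in at most two steps. By (B2) and \eqref{lim}, $f(z_i,z_j)\le o(1)$ for all $j\in I$. By \eqref{lim} we also have
\[
f(z_j,y_{j+1})\le\ip{r_j}{d_j}/\lambda_j\le-\|d_j\|^2/\lambda_0+o(1).
\]
Fix $t\in(0,1]$ with $2\lambda_0\kappa t\le1$. By (B2) and convexity,
\[
f(z_i,z_j+td_j)\le tf(z_j,y_{j+1})+\kappa t^2\|d_j\|^2+o(1)\le-\frac t{2\lambda_0}\|d_j\|^2+o(1).
\]
Write the mean of the points $z_j+td_j$, $j\in I$, as $z_i+v$. Then $\|v\|\le K/J+o(1)$ and
\begin{equation}\label{up}
f(z_i,z_i+v)\le-\frac t{2\lambda_0J}\sum_{j\in I}\|d_j\|^2+o(1).
\end{equation}
By (B3), $f(p,\cdot)$ is bounded above on a closed ball of some radius $\rho>0$ about $p$. Since $f(z_i,p)\le0$, (B2) gives $f(z_i,\cdot)\le K$ on this ball. For $v\neq0$, the point
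\[
x=\frac{\rho z_i+\|v\|p}{\rho+\|v\|}=\frac{\rho(z_i+v)+\|v\|(p-\rho v/\|v\|)}{\rho+\|v\|}
\]
lies in $\CC$, so $f(z_i,x)\ge-K\|v\|-o(1)$ by \eqref{s1}. Convexity now gives $f(z_i,z_i+v)\ge-K\|v\|-o(1)$, which is trivial for $v=0$. Comparing with \eqref{up} and using \eqref{lim}, we get
\begin{equation}\label{win}
\limsup_{n\to\infty}\sum_{j\in I}\|r_j\|^2\le K.
\end{equation}
On the other hand, $\Gamma_0r=-P\Gamma_0u\to0$, and the zeros $\omega_1,\dots,\omega_L$ of $\Gamma_0$ are simple and unimodular. Hence there are bounded $c_{n,l}$ in the complexification of $\HH$ with $r_{n+j}=\sum_l\omega_l^{-j}c_{n,l}+o(1)$ for each fixed $j\geq0$. The cross terms are bounded geometric sums, so for large $J$,
\[
\sum_{j\in I}\|r_j\|^2\ge(J-K)\sum_l\|c_{n,l}\|^2-o(1)\ge\frac{J-K}L\|r_n\|^2-o(1).
\]
As $J$ is arbitrary, \eqref{win} gives $r_n\to0$.

\emph{Step 4: conclusion.} From $Pu\to0$, (C1) and Lemma \ref{seq}, we get $u_n-u_{n-1}\to0$. Thus $V_n=Q(1)^{-2}(\sum h_{ij})\|w_n-p\|^2+o(1)$, and $\|w_n-p\|$ converges. Lemmas \ref{step} and \ref{opial} finish the proof.
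\end{proof}

\begin{corollary}\label{three}
Consider one inertial coefficient $\alpha$ and two correction coefficients $\delta_1,\delta_2$, and put $B=\alpha+\delta_2-\alpha A$. The scheme is convergent if and only if
\[
|\alpha|<1,\qquad0<A<\frac2\sigma,\qquad-(1-\alpha)\le\frac B{1/\sigma-A/2}\le1+\alpha.
\]
In particular, for $\alpha\in[0,1)$ and $\delta<1$, rule \eqref{tied} is convergent if and only if
\begin{equation}\label{region}
1-\delta\le\frac2{1+\nu}\cdot\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2},
\end{equation}
with strict inequality when $\alpha=0$.
\end{corollary}
\begin{proof}
Condition (C1) means $|\alpha|<1$. In that case
\begin{equation}\label{pf}
\frac QP=\frac{A\xi}{1-\xi}+\frac{B\xi}{1-\alpha\xi}.
\end{equation}
On the unit circle, $\re\Psi=1/\sigma-A/2+B\re\frac\xi{1-\alpha\xi}$. For $\xi\ne\pm1$, the last real part ranges over the open interval $(-\frac1{1+\alpha},\frac1{1-\alpha})$. Since $\Psi(-1)$ is real, the first claim follows from Theorem \ref{main}. For \eqref{tied} we have $Q=(1-\delta)(1-P)$, $A=\frac{1-\delta}{1-\alpha}$ and $B=-\alpha^2A$.
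\end{proof}

\begin{remark}
The restriction $w_{-1}=w_{-2}$ in \cite{N} changes nothing. A run of \eqref{tied} depends on the starting points only through $(1-\delta)y_j+\delta w_{j-1}$ for $j=0,-1$, and these two vectors remain arbitrary.
\end{remark}

\section{Convergence Rate}\label{rates}
In this section all problems satisfy Assumptions \ref{B}. For $b>0$, put
\[
\varrho(b)=\max\{|\xi|^{-1}:P(\xi)+sQ(\xi)=0,\ s\in\Omega_b\},\qquad q_*=\frac{R_b}{c_b}=\frac{1-\nu^2+2\nu b}{1-\nu^2+2b}.
\]
Our lower bounds also cover \emph{variable schemes}. In these, \eqref{gen} is replaced by an affine combination of $w_0,\dots,w_{n-1},y_1,\dots,y_n$ whose coefficients may depend on $n$ but not on the run, as in \cite{Kim,Mainge}. On a problem with multiplier $s$, a variable scheme gives $w_n=\pi_n(s)w_0$, where $\pi_n$ is a polynomial of degree at most $n$ with $\pi_n(0)=1$.

We will use the classical Bernstein--Walsh argument. Let $E\subset\mathbb C\setminus\{0\}$ be compact. Let $\varphi$ be holomorphic outside $E$, with $|\varphi|\le1$ and $\varphi(\infty)=0$. The maximum principle for $\pi_n\varphi^n$ gives
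\begin{equation}\label{BW}
\max_E|\pi_n|\ge|\varphi(0)|^n.
\end{equation}

\begin{theorem}\label{rate}
Fix $b>0$. Consider all runs on $\beta$-strongly pseudomonotone problems for which $\lambda\beta=b$, and let $p$ denote the unique solution.
\begin{itemize}
\item[(i)] For every scheme, the supremum of $\limsup_n\|w_n-p\|^{1/n}$ over these runs equals $\varrho(b)$.
\item[(ii)] We have $\varrho(b)\ge q_*$, with equality exactly for the scheme
\[
w_n=y_n+\delta_*(w_{n-1}-y_n),\qquad\delta_*=1-\frac2{\sigma+s_b}<0.
\]
\item[(iii)] For every variable scheme and every $n$, the supremum of $\|w_n-p\|/\|w_0-p\|$ over these runs is at least $q_*^n$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The supremum is at least $\varrho(b)$ by Lemma \ref{mult}(ii) and the continuity of zeros. Conversely, let $q>\varrho(b)$. For $|\xi|\le1/q$, none of the polynomials $P+sQ$ with $s\in\Omega_b$ vanishes, so $|P+c_bQ|>R_b|Q|$. Hence $h=Q/(P+c_bQ)$ is holomorphic near this closed disc. Its maximum modulus $h_0$ there satisfies $R'h_0<1$ for some $R'>R_b$.

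We have $b\|x\|^2+\chi\|g\|^2\ge\frac{b\chi}{b+\chi}\|x+g\|^2$ for all $x,g$. Combine this with \eqref{s3} and \eqref{disc}, using the parameters $\nu_n\to\nu$ and $\lambda_n\beta\to b$. We find $n_0$ such that $\ell_n:=r_n-c_b(w_n-p)$ satisfies $\|\ell_n\|\le R'\|w_n-p\|$ for $n\ge n_0$.

Now $(P+c_bQ)(w-p)=-Q\ell$. So $w-p$ is the convolution of the Taylor coefficients of $-h$ with $\{\ell_n\}_{n\ge n_0}$, plus a term of order $q_1^n$ with $q_1<q$. Parseval's identity on $|\xi|=1/q$, applied to $\ell$ truncated at $n_1$, gives
\[
(1-R'h_0)\Big(\sum_{n=n_0}^{n_1}q^{-2n}\|w_n-p\|^2\Big)^{1/2}\le K,
\]
with $K$ independent of $n_1$. Thus $\|w_n-p\|=O(q^n)$.

(ii) We may assume $\varrho(b)<1$. As in (i), $R_bh$ maps the disc $|\xi|<1/\varrho(b)$ into the unit disc, with $h(0)=0$ and $R_bh(1)=q_*$. The Schwarz lemma gives $q_*\le\varrho(b)$, and equality forces $h(\xi)=\xi/c_b$. By coprimality, this means $P=1-\xi$ and $Q=\xi/c_b$. That is the stated scheme, and it has $\varrho(b)=\max_{\Omega_b}|1-s/c_b|=q_*$. Since $s_b<1-\nu$, we have $\delta_*<0$.

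(iii) Apply \eqref{BW} with $E=\Omega_b$ and $\varphi(s)=R_b/(s-c_b)$, and use Lemma \ref{mult}(ii).
\end{proof}

\begin{corollary}\label{slow}
Let $\alpha\in[0,1)$ and $\delta<1$. If rule \eqref{tied} is convergent, then $\varrho(b)<1$ for all $b>0$. If $\delta>\frac{2\alpha}{1+\alpha}$, then for all $\mu$ and $b$ its rate $\varrho(b)$ is strictly larger than the rate $1-s_b$ of the plain method.
\end{corollary}
\begin{proof}
Since $B\le0$, a convergent rule \eqref{tied} has $\re\Psi(\xi)>0$ for all $|\xi|\le1$, $\xi\ne1$. A zero of $P+sQ$ with $s\in\Omega_b$ is different from $1$ and has $\re\Psi=\re(1/\sigma-1/s)\le0$. This proves the first claim.

The plain method has rate $\max\{1-s_b,\nu\}=1-s_b$. Put $s=s_b$ and $t=1-s$. For \eqref{tied}, the reciprocals of the zeros of $P+sQ$ are the nonzero roots of $x^2-(t+\delta s)((1+\alpha)x-\alpha)$. Suppose both roots have modulus at most $t$. Then this polynomial is nonnegative at $t$, and the sum of its roots is at most $2t$. That is,
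\[
(\delta-\alpha)t\le\alpha\delta s,\qquad(1+\alpha)\delta s\le(1-\alpha)t.
\]
Together these give $\delta\le2\alpha/(1+\alpha)$.
\end{proof}

\begin{remark}
The examples for (C3) and for Lemma \ref{mult}(ii) may have large $\lambda_0\kappa$. They are admissible because the method is meant to work without knowledge of $\kappa$, and its stepsize test accepts every step of these runs. We do not claim the same exact values on subclasses with a known bound on $\lambda_0\kappa$. The next theorem shows that more is possible on a subclass.
\end{remark}

\begin{definition}
We call $f$ \emph{$M$-nearly potential} if there are $\Phi:\CC\to\mathbb R$ and an $M$-Lipschitz map $G:\CC\to\HH$ such that
\begin{equation}\label{pot}
f(x,y)\le\Phi(y)-\Phi(x)+\ip{Gx}{y-x}\quad\forall x,y\in\CC.
\end{equation}
\end{definition}
For example, this holds for $f(x,y)=\ip{\nabla\Phi(x)+Gx}{y-x}$ with $\Phi$ convex. There $\kappa$ can be far larger than $M$.

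\begin{theorem}\label{acc}
Let $f$ be $M$-nearly potential. Let $\mu\le10^{-5}$, $\tau\ge1$ and $400\lambda_0M\tau^2\le1$. Put $a=\tau/(1+\tau)$ and run Algorithm \ref{ALG} with
\begin{equation}\label{new}
w_n=y_n+2a(y_n-y_{n-1})-a^2(y_{n-1}-y_{n-2})+\frac{4\tau}{1+4\tau}(w_{n-1}-y_n).
\end{equation}
This scheme has gain $A=(1+\tau)^2/(1+4\tau)\in[\tau/4,\tau]$, and $\{w_n\}$, $\{y_n\}$ converge weakly to a solution $p$. If $f$ is $\beta$-strongly pseudomonotone, then, with an absolute constant $c>0$,
\[
\|w_n-p\|=O\big((1+c\min\{\tau\lambda\beta,1/\tau\})^{-n}\big).
\]
\end{theorem}
\begin{proof}
Fix any $p\in EP(f,\CC)$, allow $\beta=0$, and put $\eta=1/400$. All relations below hold for large $n$, and we mostly omit the index. Since $\nu/(1-\nu)<\eta$, \eqref{s2} gives
\begin{equation}\label{err}
\|d\|\le\eta\|r\|,\qquad\epsilon\le\eta^2\|r\|^2.
\end{equation}

\emph{Step 1: a quadratic identity.} Let $(Dx)_n=\tau(x_n-x_{n-1})$. For \eqref{new},
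\[
P=\frac{D(1+D)^2}{\tau(1+\tau)^2},\qquad P+Q=\frac{1+4D}{1+4\tau},
\]
and these are coprime. With $u$ as in \eqref{u}, put $U_j=D^j\big(u/(1+4\tau)-p\big)$. Then
\[
z+d-p=U_0+4U_1,\qquad R:=U_1+2U_2+U_3=-\tau Ar.
\]
Define
\begin{align*}
W&=\tfrac12\|U_0+2U_1+U_2\|^2+\tfrac52\|U_1\|^2+4\ip{U_1}{U_2}+\tfrac72\|U_2\|^2,\\
Z&=2\|U_1\|^2+2\|U_2\|^2+\|R\|^2/(2\tau),\qquad \hat Z_n=Z_n+Z_{n-1},\\
S_1&=\ip R{U_0+4U_1},\qquad S_2=\ip{U_2+U_3}{U_1+4U_2}.
\end{align*}
Here $W$ is a positive definite quadratic form in $U=(U_0,U_1,U_2)$. Its derivative in the direction $DU=(U_1,U_2,U_3)$ is
\[
\ip{U_0+2U_1+U_2}R+5\ip{U_1}{U_2}+4\|U_2\|^2+4\ip{U_1}{U_3}+7\ip{U_2}{U_3},
\]
which equals $S_1+2S_2-2\|U_1\|^2-2\|U_2\|^2$. Since $W$ is quadratic, $DW$ is this derivative minus $W(DU)/\tau$. As $W(DU)\ge\frac12\|R\|^2$, we obtain
\begin{equation}\label{a1}
DW+Z\le S_1+2S_2.
\end{equation}

\emph{Step 2: error bounds.} From $A\ge\tau/4$ we get $\tau^2A\|r\|^2\le8Z$ and $\|r\|^2\le32Z/\tau^3$. With \eqref{err} and the Cauchy--Schwarz inequality, these give
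\begin{equation}\label{a2}
\begin{gathered}
\|Dd\|\le8\eta\sqrt{\hat Z/\tau},\qquad\|U_2+U_3\|=\|R-U_1-U_2\|\le2\sqrt{\tau Z},\\
\|Dz\|=\|U_1+4U_2-Dd\|\le3\sqrt{\hat Z}.
\end{gathered}
\end{equation}
By \eqref{s1} at $x=p$,
\begin{equation}\label{a3}
S_1=-\tau A\ip r{z-p+d}\le-\tau A\lambda\beta\|z-p\|^2+16\eta Z.
\end{equation}

\emph{Step 3: the potential.} Put $\hat\Phi=\tau A\lambda\Phi$ and $\rho_n=\tau A\lambda(r_n/\lambda_n-Gz_n)$. By \eqref{s1} and \eqref{pot},
\begin{equation}\label{a4}
\hat\Phi(z_n)-\hat\Phi(x)+\ip{\rho_n}{x-z_n}\le\tau A\epsilon_n\quad\forall x\in\CC.
\end{equation}
Starting from $\bar\rho_{n_0}=\rho_{n_0}$ for a large $n_0$, define
\[
\bar\rho_n=a\bar\rho_{n-1}+(1-a)\rho_n,\qquad H_n=\sup_{x\in\CC}\{\hat\Phi(z_n)-\hat\Phi(x)+\ip{\bar\rho_n}{x-z_n}\}\ge0.
\]
Then $(1+D)\bar\rho=\rho$ and $(D\bar\rho)_n=a(\rho_n-\bar\rho_{n-1})$. By \eqref{a4} at $z_{n-1}$, for every $x\in\CC$,
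\[
\hat\Phi(z_n)-\hat\Phi(x)+\ip{\bar\rho_{n-1}}{x-z_n}\le H_{n-1}+\ip{\rho_n-\bar\rho_{n-1}}{z_n-z_{n-1}}+\tau A\epsilon_n.
\]
Add $a$ times this inequality to $1-a$ times \eqref{a4}, take the supremum over $x$, and multiply by $\tau$. By induction $H_n$ is finite, and
\begin{equation}\label{a5}
a(1+D)H\le\ip{D\bar\rho}{Dz}+8\eta^2Z.
\end{equation}

Write $\rho=-R-\gamma$, where $\gamma_n=\tau A\lambda Gz_n-(1-\lambda/\lambda_n)R_n$. We have $\tau A\lambda M\le\eta$ and $\lambda_n\to\lambda$, so \eqref{a2} gives $\|D\gamma\|\le4\eta\sqrt{\hat Z}$. The sequence $\zeta=-D\bar\rho-U_2-U_3$ satisfies $(1+D)\zeta=-D\rho-DR=D\gamma$. Therefore
\begin{equation}\label{a6}
D\|\zeta\|^2\le2\ip\zeta{D\zeta}\le-\|\zeta\|^2+16\eta^2\hat Z.
\end{equation}
By \eqref{a2} and \eqref{a5},
\begin{equation}\label{a7}
\begin{aligned}
S_2&=-\ip{D\bar\rho+\zeta}{Dz}+\ip{U_2+U_3}{Dd}\\
&\le-a(1+D)H+\frac{\|\zeta\|^2}{4\eta}+(25\eta+8\eta^2)\hat Z.
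\end{aligned}
\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal V=W+2aH+\|\zeta\|^2/\eta+Z/(4\tau)$. Combine \eqref{a1}, \eqref{a3}, \eqref{a6} and \eqref{a7}. The error terms total at most $(82\eta+16\eta^2)\hat Z\le\hat Z/4$, and $DZ/(4\tau)=(Z_n-Z_{n-1})/4$. Hence
\begin{equation}\label{a8}
D\mathcal V\le-\frac Z2-2aH-\frac{\|\zeta\|^2}{2\eta}-\frac{\tau^2\lambda\beta}4\|z-p\|^2.
\end{equation}
Thus $\mathcal V$ converges, and $Z$, $H$ and $\zeta$ tend to $0$. It follows that $r\to0$ and $\mathcal V_n=\frac12\|w_n-p\|^2+o(1)$. Lemmas \ref{step} and \ref{opial} give weak convergence.

Finally, with an absolute constant $K$, we have $W\le K(\|z-p\|^2+Z)$ and $\|w-p\|^2\le K\mathcal V$. So \eqref{a8} gives $D\mathcal V\le-c'\min\{\tau^2\lambda\beta,1\}\mathcal V$ with an absolute $c'>0$. This proves the rate.
\end{proof}

\begin{remark}
Take $\mu=10^{-5}$ and $\lambda_0=\mu/(2\kappa)$, so that $\lambda=\lambda_0$. If $M+\beta\le\kappa$, we may choose $\tau=(400\lambda(M+\beta))^{-1/2}$. Then \eqref{new} asymptotically needs $O(\sqrt{\kappa(M+\beta)}/\beta)$ iterations per digit of accuracy, while the plain method needs order $\kappa/\beta$. We have not optimized the constants.
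\end{remark}

\begin{theorem}\label{low}
Let $0<\lambda_0M\le\min\{\nu,\frac14\}$.
\begin{itemize}
\item[(i)] Let $0<8\beta\le M$. For every variable scheme there is a run on an $M$-nearly potential, $\beta$-strongly pseudomonotone problem with $\lambda=\lambda_0$ and
\[
\liminf_n\|w_n-p\|^{1/n}\ge1-14\beta\sqrt{\lambda/M}.
\]
\item[(ii)] Suppose that a scheme with one inertial and two correction terms, as in Corollary \ref{three}, converges from $\lambda_0$ on all $M$-nearly potential problems. Then $A\le2$.
\end{itemize}
\end{theorem}
\begin{proof}
Normalize $\lambda_0=1$. The problems of Lemma \ref{mult}(i) with $|\gamma|\le M$ are $M$-nearly potential.

(i) Let $E$ be the union of $[M/2,1/2]$ and the closed disc with diameter $[2\beta,M/2]$. The choice $\gamma=\beta$, with $c$ in a bounded interval, gives every multiplier in the segment. For $s$ in the disc, take $c=0$ and $\gamma=(1-\sqrt{1-4s})/2$, so that $s=\gamma-\gamma^2$. Then $|\gamma|\le2|s|\le M$. As $|s|^2\le\frac M2\re s$, we also have $\re\gamma\ge\re s-4|s|^2\ge\frac12\re s\ge\beta$. So every point of $E$ is the multiplier of an admissible problem.

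The map $t(s)=\frac{s-M/2}{s-2\beta}$ sends the exterior of $E$ onto the right half-plane minus $(0,t_1]$, where $t_1=t(1/2)\in[1-M,1)$. Hence $\psi=\sqrt{t^2-t_1^2}$ has positive real part outside $E$. Moreover, $\psi(\infty)\le\sqrt{2M}$, and $t(0)=M/(4\beta)\ge2$ gives $\psi(0)\ge\sqrt3M/(8\beta)$. For $\varphi=\frac{\psi-\psi(\infty)}{\psi+\psi(\infty)}$ we get
\[
\varphi(0)\ge1-2\psi(\infty)/\psi(0)\ge1-14\beta/\sqrt M>0.
\]
By \eqref{BW}, for each $n$ there is $s_n\in E$ with $|\pi_n(s_n)|\ge\varphi(0)^n$. Take the Hilbert sum of the corresponding problems and start from $w_0=(1/n)_{n\ge1}$. The stepsize test holds in each summand, and hence in the sum. Therefore $\lambda=1$ and $\|w_n\|\ge\varphi(0)^n/n$.

(ii) The first two examples in the proof of Theorem \ref{main} show that $|\alpha|<1$ and $A>0$. Put $\Psi_0=1+Q/P$. With $\gamma=0$, every $s\in(0,1)$ is a multiplier, so $\Psi_0(-1)$ cannot be of the form $1-1/s$. Thus $\Psi_0(-1)\ge0$, which by \eqref{pf} means $B\le(1+\alpha)(1-A/2)$.

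Now let $\xi\to1$ on the unit circle. Then $|\Psi_0(\xi)|\to\infty$ and $\re\Psi_0(\xi)\to L:=1-A/2+B/(1-\alpha)$. The number $s=1/(1-\Psi_0(\xi))$ satisfies $P(\xi)+sQ(\xi)=0$ and tends to $0$. The small root of $\gamma-\gamma^2=s$ satisfies
\[
\re\frac1\gamma=\re\Big(1-\Psi_0(\xi)-\frac1{1-\gamma}\Big)\to-L.
\]
If $L<0$, this $\gamma$ is admissible for $\xi$ near $1$ and gives a nonconvergent run. Hence $B\ge-(1-\alpha)(1-A/2)$. The two bounds on $B$ force $A\le2$.
\end{proof}

\section{Numerical Examples}\label{num}
The values below come from our formulas. We report no computer experiments.

\begin{exm}
The three experiments in \cite{N} use $\mu=10^{-5}$, $\alpha=0.1$ and $\delta=0.9,\,0.5,\,0.95$. The gains are $1/9$, $5/9$ and $1/18$, against $1$ for the plain method and a supremum of about $1.996$. For these $\mu$ and $\alpha$, the conditions of \cite{N} require $\delta>2/11$, while the exact lower limit in \eqref{region} is about $-0.757$. Those experiments compare differently tuned methods and stop according to the length of the last step, so they do not conflict with Corollary \ref{slow}.
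\end{exm}

\begin{exm}
Take $\mu=2/17$, so that $\nu=1/4$, and use \eqref{tied} with $\alpha=1/2$ and $\delta=0$. Then $\Psi(i)=3i/5$. The construction in Theorem \ref{main} gives an unconstrained pseudomonotone problem in the plane on which the method follows the cycle
\[
z_n=(-i)^n,\qquad w_n=(1+\tfrac43i)z_n,\qquad y_{n+1}=(1-\tfrac13i)z_n,\qquad\lambda_n=1.
\]
\end{exm}

\begin{exm}
Consider the Nash--Cournot bifunction $f(x,y)=\ip{(\mathsf S+\mathsf K)x+\mathsf Qy+\mathsf r}{y-x}$, where $\mathsf K$ is skew and $\mathsf Q$ and $\mathsf S-\mathsf Q$ are symmetric positive semidefinite. With $\Phi(x)=\frac12\ip{(\mathsf S+\mathsf Q)x}x+\ip{\mathsf r}x$,
\[
f(x,y)=\Phi(y)-\Phi(x)+\ip{\mathsf Kx}{y-x}-\tfrac12\ip{(\mathsf S-\mathsf Q)(y-x)}{y-x}.
\]
So Theorem \ref{acc} applies with $M=\|\mathsf K\|$ on every feasible set that contains a solution. The first test problem of \cite{N} has $\mathsf K=0$, and there every $\tau\ge1$ is allowed.
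\end{exm}

\section{Conclusion}
We determined which inertial and correction terms preserve the convergence of the self-adaptive subgradient extragradient method, and the worst-case linear rate of each choice. On the full pseudomonotone class the gain stays below $2/(1+\nu)$, and one correction term is optimal. On nearly potential problems additional terms do help: two inertial terms and one correction term reach the optimal order of acceleration. The sharp constant in that order remains open.

\begin{thebibliography}{99}
\bibitem{Az} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.
\bibitem{BSV} R. I. Bo\c t, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, J. Mach. Learn. Res. 24 (2023).
\bibitem{CLO} Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017).
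\bibitem{DIS} V. Dadashi, O. S. Iyiola, Y. Shehu, The subgradient extragradient method for pseudomonotone equilibrium problems, Optimization 69 (2020).
\bibitem{Dahl} G. Dahlquist, G-stability is equivalent to A-stability, BIT 18 (1978).
\bibitem{HW} E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021).
\bibitem{KGKP} J. L. Kim, G. Gidel, A. Kyrillidis, F. Pedregosa, When is momentum extragradient optimal? A polynomial-based analysis, Trans. Mach. Learn. Res. (2024).
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).
\bibitem{LS} L. Lessard, P. Seiler, Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate, American Control Conference, 2020.
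\bibitem{Mainge} P.-E. Maing\'e, Accelerated proximal algorithms with a correction term for monotone inclusions, Appl. Math. Optim. 84 (2021).
\bibitem{ML} L. D. Muu, X. T. Le, On fixed point approach to equilibrium problem, arXiv:2104.13283.
\bibitem{N} C. E. Nwakpa, C. Izuchukwu, C. C. Okeke, D. Uzun Ozsahin, A. Adamu, Solving equilibrium problem with new inertial technique, arXiv:2511.18642.
\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967).
\bibitem{QMN} T. D. Quoc, L. D. Muu, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008).
\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999).
\bibitem{Tan} A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, Internat. J. Control 32 (1980).
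\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\end{thebibliography}
\end{document}
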